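# Exact Sample Thresholds for Blind Signal Separation of Generic Rational Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many samples are needed to separate a generic noiseless mixture of rational signals. Let $R\ge2$ sources with degrees $L_1\ge\dots\ge L_R\ge1$ and total degree $n$ be mixed into $K\ge2$ signals, sampled in any $N$ distinct points. If $L_2\ge2$, the factorization of a generic complex mixture is unique up to permutation, scaling and additive constants if and only if $N\ge R+1+\max\{2L_1,\lfloor(2n-R)/K\rfloor+1\}$. The exact threshold is also found for $L_2=1$. The result covers underdetermined mixtures, for which the Löwner-based condition asks for about $2n$ samples regardless of $K$. We also improve that condition for nongeneric sources without common poles. The resulting bound is optimal when the mixing matrix is only assumed to have no proportional columns.**

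***Index Terms*—Blind signal separation, generic uniqueness, Löwner matrix, rational functions, underdetermined mixtures.**

## I. Introduction

Blind signal separation (BSS) asks for the factors of a data matrix $\mathbf X=\mathbf{MS}$, in which the $K\times R$ matrix $\mathbf M$ mixes $R$ sources of $N$ samples each. A source model is needed to make the answer unique [1]. Once a model is chosen, a basic question is how many samples uniqueness requires. We study this question for rational sources of degrees $L_1\ge\dots\ge L_R$, and write $n=\sum_rL_r$.

The rational model was proposed by Debals, Van Barel and De Lathauwer [2], following the work on exponential polynomials in [3]. They map the data to a tensor of Löwner matrices and decompose it in rank-$(L_r,L_r,1)$ terms. Their main theorem gives uniqueness from about $2n$ samples if the sources have no common poles and $\mathbf M$ has no proportional columns. This bound does not improve when more signals are observed.

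Domanov and De Lathauwer [4] showed that $R+2L+1$ samples suffice for generic sources of degree $L$, provided that $\mathbf M$ has full column rank. Their theorem does not apply to underdetermined mixtures, where $K<R$. The count $N>(R+1)L$ appears in the analysis of nonnegative rational factorizations in [5]. Conditions for block term decompositions were relaxed in [6], and shared poles were treated in [7]. These works do not determine the minimal number of samples for an underdetermined mixture.

This paper gives the exact generic threshold for all $K,R\ge2$, all degrees and all distinct sampling points. If at least two sources have degree two or more, it equals

$$R+1+\max\Big\{2L_1,\Big\lfloor\frac{2n-R}{K}\Big\rfloor+1\Big\}.$$

For underdetermined mixtures with large equal degrees, this improves the bound of [2] by a factor approaching $K$. We also give a deterministic bound in terms of the Kruskal rank of $\mathbf M$.

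The proof builds on several known ideas. The sampling points are eliminated by a form of Fiedler's Löwner–Hankel correspondence [8]. Hessians of tangent hyperplanes are used as in the theory of weak defectivity [9], [10]. Dimensions are counted with a theorem of Eisenbud and Harris [11], by classifying linear maps according to their image as in [12], [13]. The converse uses a theorem of Catalano-Johnson [14] and a degeneration to a tangential projection, as in [15]. The main new step is to show that the Hessian, although it may be singular, has no null direction that moves a pole.

Section II states the problem and reduces it to one about moments. Section III analyzes generic mixtures. The uniqueness theorems are proved in Section IV and compared in Section V.

### A. Notation and Basic Definitions

We work over $\mathbb C$. A property is *generic* if it holds on a nonempty Zariski-open set. The properties considered below define constructible sets, so it suffices to verify them on a Zariski-dense set. The Kruskal rank of a matrix is the largest $k$ such that any $k$ columns are independent.

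The space of polynomials of degree less than $d$ is $\mathcal P_d$, and $\delta_p$ denotes evaluation at $p$. Any $d$ distinct evaluations are independent on $\mathcal P_d$. A $j$-dimensional subspace of $\mathcal P_d$ is *complete* if it equals $h\mathcal P_j$ for a polynomial $h$. Complete subspaces form a closed subset of the Grassmannian.

The nonzero elements of a $j$-dimensional space $G\subset\mathcal P_d$ have exactly $j$ vanishing orders $\nu_0<\dots<\nu_{j-1}$ at a point $z$. The *weight* $w_z(G)=\sum_i(\nu_i-i)$ is the order of the Wronskian at $z$, so it is zero for all but finitely many $z$. If exactly $e<j$ of the orders are smaller than $a$, then $\nu_i-i\ge a-e\ge0$ for $i\ge e$. Hence

$$w_z(G)\ge a-e,\tag{1}$$

and equality forces the orders to be $0,1,\dots,j-2,\max(j-1,a)$.

### B. Two Results From Algebraic Geometry

**Theorem 1** ([11, Theorem 2.3]). *Let $z_1,\dots,z_R$ be distinct. The $j$-dimensional subspaces $G\subset\mathcal P_d$ with $w_{z_r}(G)\ge w_r$ for all $r$ form a set of dimension at most $j(d-j)-\sum_rw_r$.*

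**Theorem 2** ([14, Theorem 3.4]; see also [15, Theorem 6.1]). *Let $\ell\ge2$, and let $C$ be an irreducible curve spanning $\mathbb P^{2\ell-1}$ that is not a rational normal curve. Then a generic point lies in the spans of at least two different sets of $\ell$ points of $C$.*

**Corollary 1.** *Let $U$ be a space of polynomials of dimension $2\ell\ge2$ that is not complete. A generic functional on $U$ has two representations $\sum_{l=1}^{\ell}c_l\delta_{p_l}$ with different point sets, both avoiding any prescribed finite set.*

*Proof.* Evaluation maps $\mathbb P^1$ onto a curve spanning $\mathbb P(U^*)$. Secant varieties of curves have the expected dimension, so a generic functional has a representation. If the map is not birational, replace a point by another one with the same image. If it is birational, then $\ell\ge2$ and the curve is not rational normal, because $U$ is not complete. Theorem 2 then applies. Representations involving a prescribed point cover a set of dimension at most $2\ell-1$. □

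## II. Blind Signal Separation of Rational Functions

### A. The Separation Problem

Fix $K,R\ge2$, degrees $L_1\ge\dots\ge L_R\ge1$ and distinct points $t_1,\dots,t_N$. The columns of $\mathbf M$ are $\mathbf m_r\in V=\mathbb C^K$. Row $r$ of $\mathbf S$ contains the values $s_r(t_i)$ of a rational function of degree $L_r$ that is finite at the sampling points. A nonconstant polynomial term counts as a pole at infinity.

**Definition 1.** *The factorization $\mathbf X=\mathbf{MS}$ is unique if every factorization $\mathbf X=\tilde{\mathbf M}\tilde{\mathbf S}$ with $R$ rational sources of degrees $\deg\tilde s_r\le L_r$ satisfies, after a permutation,*

$$\tilde{\mathbf m}_r=\lambda_r\mathbf m_r,\qquad\tilde s_r=s_r/\lambda_r+\mu_r$$

*for constants $\lambda_r\ne0$ and $\mu_r$.*

The constants satisfy $\tilde{\mathbf M}\boldsymbol\mu=\mathbf0$. They vanish if $\mathbf M$ has full column rank and are unavoidable otherwise.

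A mixture is generic if $\mathbf M$ and the coefficients of all numerators and denominators are generic. Equivalently, $\mathbf M$ and the poles, residues and constant terms are generic. Throughout, we put

$$D=N-1,\qquad\Delta=D-R,\qquad a_r=2L_r-1,\qquad\kappa=K\Delta-\sum_ra_r.$$

### B. Reduction to Moments

Let $\omega(t)=\prod_i(t-t_i)$ and $W=\mathcal P_D^*$. Associate with a sampled signal $s$ the functional

$$f(\phi)=-\sum_{i=1}^N\frac{\phi(t_i)s(t_i)}{\omega'(t_i)},\qquad\phi\in\mathcal P_D.$$

This maps $\mathbb C^N$ onto $W$. By the residue theorem, the kernel consists of the constant signals, and $1/(t-p)$ is mapped to $\delta_p/\omega(p)$. After rescaling the residues, a mixture with simple finite poles becomes the $K\times D$ matrix

$$Y=\Phi(\theta)=\sum_{r=1}^RY_r,\qquad Y_r=\mathbf m_r\otimes f_r,\qquad f_r=\sum_{l=1}^{L_r}c_{r,l}\delta_{p_{r,l}}.\tag{2}$$

Here $\theta=(\mathbf M,c,p)$, the $c_{r,l}$ are nonzero, and the $p_{r,l}$ are distinct and differ from the sampling points.

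Let $\mathcal Y_r$ be the closure of the set of all terms $Y_r$. It is irreducible of dimension at most $K+a_r$. Perturbing numerator and denominator shows that every source of degree at most $L_r$ gives a term in $\mathcal Y_r$. We call $Y=\sum_r\tilde Y_r$ with $\tilde Y_r\in\mathcal Y_r$ a *decomposition* of $Y$.

If $N>2L_1$, uniqueness of the decomposition up to order implies uniqueness in the sense of Definition 1. Indeed, a function of degree at most $2L_1$ that is constant on the samples is constant.

### C. The Tangent Space

Put $Z_r=\{p_{r,1},\dots,p_{r,L_r}\}$, $q_r=\prod_l(t-p_{r,l})$ and $F=\operatorname{span}(f_1,\dots,f_R)$. Let $E_r\subset T_r\subset W$ be the annihilators of the multiples of $q_r$ and of $q_r^2$, respectively. Thus $E_r$ is spanned by the evaluations on $Z_r$, and $T_r$ by these and the first derivatives. The image of $d\Phi$ is

$$\mathcal T=\sum_r\mathcal T_r,\qquad\mathcal T_r=V\otimes f_r+\mathbf m_r\otimes T_r.$$

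Its dimension is at most $P=\sum_r(K+a_r)=KD-\kappa$.

We view a functional on $V\otimes W$ as a linear map $g:V\to\mathcal P_D$, with $\langle g,\mathbf v\otimes f\rangle=f(g(\mathbf v))$. Then

$$\mathcal T^\perp=\{g:\ g(V)\subset F^\perp,\ \ q_r^2\mid g(\mathbf m_r)\text{ for all }r\}.\tag{3}$$

## III. Analysis of Generic Mixtures

We first solve (3) in the limit where all poles of a source coincide, and then separate the poles again.

### A. Case of Coinciding Poles

For distinct points $z_1,\dots,z_R$, define

$$\mathcal G=\{g\in\operatorname{Hom}(V,\mathcal P_\Delta):\ \operatorname{ord}_{z_r}g(\mathbf m_r)\ge a_r\text{ for all }r\}.$$

In the next lemma, $\Delta\ge1$ and $0\le a_r\le\Delta$ may be arbitrary integers.

**Lemma 1.** *(a) For generic $\mathbf M$, we have $\dim\mathcal G=\max(\kappa,0)$.*

*(b) Let $\kappa\ge1$ and $1\le a_r<\Delta$ for all $r$. For generic $z$ and $\mathbf M$, a generic $g\in\mathcal G$ has rank $j=\min(K,\Delta)$, and $g(V)$ has orders $0,\dots,j-2,\max(j-1,a_r)$ at $z_r$. Moreover,*

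$$\operatorname{ord}_{z_r}g(\mathbf m_r)=a_r,\qquad\operatorname{ord}_{z_r}g(\mathbf m_s)<a_r\quad(s\ne r).\tag{4}$$

*Proof.* Consider the pairs $(\mathbf M,g)$ in which $\mathbf M$ has Kruskal rank $\min(K,R)$ and $0\ne g\in\mathcal G$. Stratify them by the rank $j$ of $g$, by the orders of $G=g(V)$ at the $z_r$, and by $I=\{r:g(\mathbf m_r)=0\}$. The Kruskal rank gives $|I|\le K-j$. Let $w_r=w_{z_r}(G)$, and let $e_r$ count the orders at $z_r$ below $a_r$.

By Theorem 1, $G$ depends on at most $j(\Delta-j)-\sum w_r$ parameters. Given $G$, the map $g$ depends on $jK$ parameters. Given $g$, the vector $\mathbf m_r$ depends on $K-j$ parameters if $r\in I$, and on $K-e_r$ otherwise. Adding and rearranging, a stratum has dimension at most

$$RK+\kappa-(K-j-|I|)(\Delta-j)-\sum_{r\in I}(\Delta-a_r)-\sum_{r\notin I}(w_r+e_r-a_r).\tag{5}$$

Every subtracted term is nonnegative, the last ones by (1). Since always $\dim\mathcal G\ge\kappa$, part (a) follows.

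Under the assumptions of (b), a generic pair lies in a stratum of dimension $RK+\kappa$. All subtracted terms in (5) then vanish. This gives $I=\emptyset$, $j=\min(K,\Delta)$ and equality in (1), hence the stated orders. Part (a), applied with $a_r+1$ in place of $a_r$, gives the first statement of (4).

Suppose that the second statement fails generically for some $s\ne r$. Let $\mathcal G'$ be defined like $\mathcal G$ without the $r$th condition, and put

$$\mathcal G'(\mathbf v)=\{g\in\mathcal G':\operatorname{ord}_{z_r}g(\mathbf v)\ge a_r\}.$$

Then $\mathcal G=\mathcal G'(\mathbf m_r)\subset\mathcal G'(\mathbf m_s)$, and $\mathcal G$ has codimension $a_r$ in $\mathcal G'$ by (a).

The space $U=\{g(\mathbf m_s):g\in\mathcal G'\}$ does not depend on $z_r$, so it has weight zero at the generic point $z_r$. Because $I=\emptyset$, it contains a nonzero element of order at least $a_r$. Hence $\mathcal G'(\mathbf m_s)$ also has codimension $a_r$.

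It follows that $\mathcal G'(\mathbf m_r)=\mathcal G'(\mathbf m_s)$ for generic $\mathbf m_r$. For $g$ in this fixed space, $g(\mathbf v)$ therefore vanishes at $z_r$ for generic $\mathbf v$, and so for all $\mathbf v$. But $j\ge2$, so the order $0$ occurs in $g(V)$ for generic $g\in\mathcal G$. This is a contradiction. □

### B. Case of Non-Coinciding Poles

Assume $\Delta\ge a_1$ and $\kappa\ge0$. Take generic $\mathbf M,c,z,\pi$ and put

$$p_{r,l}=z_r+\epsilon\pi_{r,l}.\tag{6}$$

The parameters obtained with sufficiently small $\epsilon\ne0$ are Zariski dense, since a polynomial that vanishes on them also vanishes at $\epsilon=1$. It thus suffices to verify generic properties for these parameters.

The spaces $F,E_r,T_r$ and $\mathcal T_r$ have constant dimension and depend holomorphically on $\epsilon$ near $0$. At $\epsilon=0$, the functional $f_r$ is a nonzero multiple of $\delta_{z_r}$. With $\Pi=\prod_r(t-z_r)$, we get

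$$F^\perp=\Pi\,\mathcal P_\Delta,\qquad\mathcal T^\perp=\Pi\,\mathcal G\qquad(\epsilon=0).\tag{7}$$

**Lemma 2.** *Let $\Delta\ge a_1$ and $\kappa\ge0$. For generic $\theta$, the sum $\mathcal T=\bigoplus_r\mathcal T_r$ is direct and has dimension $P$. Moreover, given a nonempty Zariski-open set $\Theta_0$ of parameters, every decomposition of a generic $\Phi(\theta)$ comes from a point of $\Theta_0$.*

*Proof.* By (7) and Lemma 1(a), $\dim\mathcal T=P$ at $\epsilon=0$, and hence for small $\epsilon$. So the closure $J$ of the image of $\Phi$ has dimension $P$. The points of $\prod_r\mathcal Y_r$ that do not come from $\Theta_0$ lie in a closed set of dimension less than $P$. Their sums are not dense in $J$. □

The proof also shows that $\mathcal T^\perp$ depends holomorphically on $\epsilon$ near $0$.

### C. Null Directions of the Hessian

If $g\in\mathcal T^\perp$, then $\theta$ is a critical point of

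$$\langle g,\Phi\rangle=\sum_{r,l}c_{r,l}\,g(\mathbf m_r)(p_{r,l}).$$

The Hessian has one diagonal block for each source. Drop the index $r$ and write $G=g(V)$, $\gamma=g(\mathbf m)$ and $\psi=g(\dot{\mathbf m})$. Differentiating the gradient and using $q^2\mid\gamma$ shows that $(\dot{\mathbf m},\dot c,\dot p)$ is in the kernel of the block if and only if

$$\begin{aligned}
\psi(p_l)&=0&&\text{for all }l,\\
\psi'(p_l)+\dot p_l\gamma''(p_l)&=0&&\text{for all }l,\\
\textstyle\sum_l\big(\dot c_l\phi(p_l)+c_l\dot p_l\phi'(p_l)\big)&=0&&\text{for all }\phi\in G.
\end{aligned}\tag{8}$$

Let $\Lambda(g)$ be the image under $d\Phi$ of the kernel of the full Hessian, and put $V_r=\{\mathbf v:q_r^2\mid g(\mathbf v)\}$. Note that $\mathbf m_r\in V_r$.

**Lemma 3.** *Let $\Delta>a_1$ and $\kappa\ge1$. For generic $\theta$ there is a $g\in\mathcal T^\perp$ such that $\mathbf m_s\notin V_r$ for all $s\ne r$, and*

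$$\Lambda(g)\subset\sum_r\big(V_r\otimes f_r+\mathbf m_r\otimes E_r\big).$$

*Proof.* Along (6), choose $g\in\mathcal T^\perp$ holomorphically in $\epsilon$, equal at $\epsilon=0$ to $\Pi$ times a map as in Lemma 1(b). For small $\epsilon$, its rank stays at the largest possible value $j=\min(K,\Delta)$. The condition $\mathbf m_s\notin V_r$ holds at $\epsilon=0$ by (4), and it persists.

Fix a source and drop its index. By (4), $\gamma=q^2u$ with $u(z)\ne0$ at $\epsilon=0$. For small $\epsilon\ne0$ we thus have $\gamma''(p_l)=2q'(p_l)^2u(p_l)\ne0$. For $e=1,2$, put $G_e=\{\phi\in G:q^e\mid\phi\}$. Then

$$B(\phi,\psi)=\sum_lc_l\frac{\phi'(p_l)\psi'(p_l)}{\gamma''(p_l)}$$

defines a bilinear form on $G_1/G_2$. Equations (8) imply $\psi\in G_1$ and $B(G_1,\psi)=0$. If $B$ is nondegenerate, then $\psi\in G_2$, so $\dot{\mathbf m}\in V_r$ and $\dot p=0$. This gives the inclusion. It remains to prove nondegeneracy.

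The codimension of $G_e$ in $G$ is at most $\min(eL,j)-1$. Indeed, $0\ne\gamma\in G_e$, and the nonzero functional $f$ annihilates the image of $G$ modulo $q^e$. At $\epsilon=0$ the orders of $G$ at $z$ are $1,\dots,j-1,\max(j,2L)$, so this bound is attained. Therefore $G_1$ and $G_2$ have constant dimension and depend holomorphically on $\epsilon$. Their quotient has dimension

$$d=\min(2L,j)-\min(L,j)\le L.$$

If $d=0$, we are done. Otherwise, at $\epsilon=0$ the quotient is represented by elements of orders $L,\dots,L+d-1$. Gaussian elimination gives holomorphic representatives $q\psi_0,\dots,q\psi_{d-1}$ of a basis such that

$$\psi_i\equiv(t-z)^i\pmod{(t-z)^d}.$$

Hence $\psi_i(p_l)=\epsilon^i(\pi_l^i+O(\epsilon))$, and

$$B(q\psi_i,q\psi_{i'})=\sum_l\frac{c_l\psi_i(p_l)\psi_{i'}(p_l)}{2u(p_l)}=\frac{\epsilon^{i+i'}}{2u(z)}\Big(\sum_lc_l\pi_l^{i+i'}+O(\epsilon)\Big).$$

As $d\le L$, the $d\times d$ matrix $\big(\sum_lc_l\pi_l^{i+i'}\big)$ is positive definite for positive $c_l$ and distinct real $\pi_l$. It is therefore nonsingular for generic $c$ and $\pi$. So $B$ is nondegenerate for small $\epsilon\ne0$. □

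### D. Exclusion of Additional Terms

The next lemma plays the role of the classical trisecant lemma. Write $\bar E_r=(E_r+F)/F$ and $b_r=L_r-1$.

**Lemma 4.** *Let $\Delta>a_1$ and $\kappa\ge1$. For generic $\theta$, the $f_r$ are independent, $\dim\bar E_r=b_r$, and the following hold.*

*(a) If $h_r\in\bar E_r$ and $\sum_r\mathbf m_r\otimes h_r$ has rank at most one, then at most one $h_r$ is nonzero.*

*(b) Let $I\ne\emptyset$ and $f=\sum_{r\in I}\alpha_rf_r$ with all $\alpha_r\ne0$. If $f$ is a combination, with nonzero coefficients, of evaluations at $L\le L_1$ distinct points, then these points form the set $\bigcup_{r\in I}Z_r$.*

*Proof.* At $\epsilon=0$, (7) identifies $W/F$ with $\mathcal P_\Delta^*$. The images of $E_r$ and $T_r$ are spanned by the derivatives at $z_r$ of order less than $b_r$ and $a_r$, respectively. Hermite interpolation and semicontinuity give the first assertions, as well as

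$$\dim\Big(\big(F+\textstyle\sum_{r\in I}T_r\big)/F\Big)=\min\Big(\Delta,\sum_{r\in I}a_r\Big).\tag{9}$$

(a) Let $1\le j\le\min(\Delta,|I|)$. We claim that the tuples $(h_r)_{r\in I}$ with $0\ne h_r\in\bar E_r$ and span of dimension at most $j$ form a set of dimension at most

$$\sum_{r\in I}b_r-(\Delta-j)(|I|-j).\tag{10}$$

Up to scaling of the $h_r$, these sets form a projective family over $\epsilon$. By upper semicontinuity of fiber dimension, it suffices to take $\epsilon=0$. As (10) increases with $j$, we may also assume that the span $H$ has dimension exactly $j$.

Identify $\mathcal P_\Delta^*$ with $\mathcal P_\Delta$ by applying functionals to $(t-\tau)^{\Delta-1}$ in the variable $\tau$. Then $\bar E_r$ consists of the polynomials of order at least $\Delta-b_r$ at $z_r$. With $i_r=\dim(H\cap\bar E_r)\ge1$, inequality (1) gives $w_{z_r}(H)\ge\Delta-b_r-j+i_r$. Given $H$, the tuple depends on $\sum i_r$ parameters. Theorem 1 now yields (10).

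Taking $|I|=2$ and $j=1$ makes (10) negative, since $\Delta\ge2L_1$. So nonzero $h_r$ from different sources are never proportional.

Now fix generic sources. Let $I$ be the support of $(h_r)$, and suppose that $|I|\ge2$. Then $j=\dim H\ge2$. For $\mathbf M$ of maximal Kruskal rank, the rank condition requires $|I|>K$. Sylvester's rank inequality then gives $|I|-j\ge K-1$.

For a fixed tuple, the map $\mathbf M\mapsto\sum_r\mathbf m_r\otimes h_r$ is onto $V\otimes H$. Rank at most one is thus a condition of codimension $(K-1)(j-1)$ on $\mathbf M$. By (10), the pairs $((h_r),\mathbf M)$ in question have dimension at most

$$RK+\sum_{r\in I}b_r-(K-1)(\Delta-1).$$

This is less than $RK$, because

$$2\sum_{r\in I}b_r=\sum_{r\in I}a_r-|I|<K(\Delta-1)\le2(K-1)(\Delta-1).$$

Hence no such tuple exists for generic $\mathbf M$.

(b) Fix $I$ and $L$, and suppose that such a relation exists for generic $\theta$. Then a component of the variety of these relations dominates the parameter space. At a generic point of that component, every tangent vector $\dot\theta$ lifts.

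Differentiating the relation gives $T_r\subset\tilde T+F$ for $r\in I$, where $\tilde T$ is spanned by the evaluations and first derivatives at the $L$ points. As $0\ne f\in\tilde T\cap F$, the dimension in (9) is at most $2L-1<\Delta$. So $\sum_{r\in I}a_r\le2L-1$, and therefore

$$L+\sum_{r\in I}L_r\le2L+R\le D.$$

The two expressions for $f$ thus involve at most $D$ evaluations in total, and they must coincide. □

## IV. Uniqueness

The result to be improved is [2, Theorem 4]. It asserts uniqueness if $\mathbf M$ has no proportional columns, the sources have no common poles in $\mathbb C\cup\{\infty\}$, and $\lfloor(N+1)/2\rfloor\ge n$. We first keep its assumptions on the sources, and then turn to generic mixtures.

### A. Deterministic Uniqueness

**Theorem 3.** *Let $\mathbf M$ have Kruskal rank $k\ge2$, and let the sources have no common poles in $\mathbb C\cup\{\infty\}$. Multiple poles within a source are allowed. The factorization is unique if*

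$$N>n+\max\{L_1,\ L_k+\dots+L_R\}.\tag{11}$$

*Proof.* Consider a second factorization. Let $Q_r$ be the polar divisor of $s_r$, and let $\tilde Q$ be the sum of the polar divisors of the $\tilde s_r$, so that $\deg\tilde Q\le n$. The function

$$\mathbf e(t)=\sum_r\mathbf m_rs_r(t)-\sum_r\tilde{\mathbf m}_r\tilde s_r(t)$$

vanishes at the $N$ sampling points. Suppose that its values span a space $U\ne0$. For every $\mathbf w$ that does not annihilate $U$, we then have $\deg(\mathbf w^{\mathrm T}\mathbf e)\ge N$.

If $\dim U\ge k$, choose such a $\mathbf w$ annihilating $\mathbf m_1,\dots,\mathbf m_{k-1}$. This gives $N\le n+L_k+\dots+L_R$, contrary to (11).

If $\dim U<k$, the columns of $\mathbf M$ that lie in $U$ are independent. For any other column $\mathbf m_r$, apply to $\mathbf e$ a functional that annihilates $U$ but not $\mathbf m_r$. The result is zero, which shows that $Q_r\le\tilde Q$. Now choose $\mathbf w$, not annihilating $U$, that annihilates all but at most one of the columns in $U$. Since the $Q_r$ have disjoint supports, the polar divisor of $\mathbf w^{\mathrm T}\mathbf e$ is at most $\tilde Q+Q_{r_0}$ for a single $r_0$. This gives $N\le n+L_1$, again contrary to (11).

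Hence $\mathbf e=0$. Then $\sum_rQ_r\le\tilde Q$, and equality follows from the degrees. In particular, every $\tilde s_s$ has a pole.

At a pole of $s_r$ of order $d$, the pole orders of the $\tilde s_s$ add up to $d$, and one of them is at least $d$. So exactly one $\tilde s_s$ has this pole, and $\mathbf m_rs_r$ and $\tilde{\mathbf m}_s\tilde s_s$ have the same principal part there. As $\mathbf M$ has no proportional columns, all poles of $\tilde s_s$ belong to the same $s_r$. The resulting map $s\mapsto r$ is onto, hence bijective. Matched terms have the same principal parts everywhere and so differ by a constant. □

**Proposition 1.** *Fix any $N$ distinct sampling points.*

*(a) If $N\le n+L_1$, then for every $\mathbf M$ there are sources without common poles for which uniqueness fails.*

*(b) Let $2\le k\le R$ and $L_1=\dots=L_{k-1}$. If $N\le n+L_k+\dots+L_R$, uniqueness fails for some $k\times R$ matrix of Kruskal rank $k$ and some sources without common poles.*

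*Proof.* (a) Take generic polynomials $q_r$ of degree $L_r$ and $\tilde q_1$ of degree $L_1$. Partial fractions give

$$\frac{\omega}{\tilde q_1q_1\cdots q_R}=s_1+\dots+s_R-\tilde s_1,$$

where $s_r$ and $\tilde s_1$ are bounded at infinity and have denominators $q_r$ and $\tilde q_1$. On the samples, $\sum_r\mathbf m_rs_r=\mathbf m_1\tilde s_1+\sum_{r\ge2}(\mathbf m_r-\mathbf m_1)s_r$.

(b) Put $\mathbf v(\alpha)=[1,\alpha,\dots,\alpha^{k-1}]^{\mathrm T}$. Take generic $\alpha_r,\tilde\alpha_r$, and let $q_r$ and $\tilde q_r$ be divisors of degree $L_r$ of $t^{L_1}-\alpha_r$ and $t^{L_1}-\tilde\alpha_r$. Since $N+(k-1)L_1\le2n$, partial fractions give

$$\frac{\omega(t)\,\mathbf v(t^{L_1})}{\prod_rq_r\tilde q_r}=\sum_r\mathbf v(\alpha_r)s_r-\sum_r\mathbf v(\tilde\alpha_r)\tilde s_r,$$

with $s_r$ and $\tilde s_r$ of degree $L_r$ and denominators $q_r$ and $\tilde q_r$. The constant term is absorbed in the $s_r$, as the $\mathbf v(\alpha_r)$ span $\mathbb C^k$. The left side vanishes on the samples. □

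Thus (11) is optimal for equal degrees, for full column rank, and for $k=2$. The last case corresponds to the assumptions of [2], under which the optimal bound is

$$N\ge n+\max(L_1,n-L_1)+1.$$

The right side never exceeds $2n$. The condition printed in [2] also admits $N=2n-1$, but its proof uses Löwner matrices that need $2n$ samples. Proposition 1(a) with $R=2$ and $L_2=1$ shows that uniqueness can fail at $N=2n-1$.

### B. Generic Uniqueness

The following is our main result.

**Theorem 4.** *Let $K,R\ge2$ and $L_1\ge\dots\ge L_R\ge1$, and fix any $N$ distinct sampling points. Define*

$$\Delta^*=\begin{cases}
\max\{2L_1,\ \lfloor(2n-R)/K\rfloor+1\}&\text{if }L_2\ge2,\\
\max\{2L_1-1,\ \lfloor(2n-R)/K\rfloor+1\}&\text{if }L_1>L_2=1,\\
\lceil R/K\rceil&\text{if }L_1=1.
\end{cases}$$

*The factorization of a generic complex mixture is unique if $N\ge R+1+\Delta^*$, and it is not unique if $N<R+1+\Delta^*$.*

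The case $L_1=1$ is a form of Prony's classical argument and is included for completeness. For $q\in\mathcal P_{d+1}$ and $f\in W$, we define $q\cdot f\in\mathcal P_{D-d}^*$ by $(q\cdot f)(\phi)=f(q\phi)$. The matrix $q\cdot Y$ is defined row by row.

*Proof of sufficiency.* Let $\Delta\ge\Delta^*$. Then $\Delta\ge a_1$, $\kappa\ge0$ and $N>2L_1$. By Section II-B, it suffices to show that a generic $Y=\Phi(\theta)$ has only one decomposition. By Lemma 2, any decomposition comes from parameters $\tilde\theta$ with nonzero terms and distinct poles, at which $d\Phi$ has rank $P$. Three cases cover all possibilities.

*Case 1: $\Delta>a_1$ and $\kappa\ge1$.* The variety $J$ is smooth at $Y$, and $\Phi$ is a submersion onto $J$ at both $\theta$ and $\tilde\theta$. Take $g$ from Lemma 3. Its restriction to $J$ has a critical point at $Y$, and the kernel of the Hessian there is $\Lambda(g)$. This kernel is intrinsic, so it can also be computed at $\tilde\theta$. There, the direction that only rescales $\tilde{\mathbf m}_s$ solves (8). Hence $\tilde Y_s\in\Lambda(g)$, and

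$$\tilde{\mathbf m}_s\otimes\tilde f_s=\sum_r(\mathbf v_r\otimes f_r+\mathbf m_r\otimes h_r),\qquad\mathbf v_r\in V_r,\quad h_r\in E_r.$$

Reducing modulo $V\otimes F$ and applying Lemma 4(a), we find that at most one $h_r$ lies outside $F$. The others lie in $E_r\cap F=\mathbb Cf_r$ and can be absorbed in the $\mathbf v_r$. This leaves two types of terms.

1. Some $h_r$ lies outside $F$. Then $h_r,f_1,\dots,f_R$ are independent, so rank one forces every $\mathbf v_i$ to be a multiple of $\mathbf m_r$. By Lemma 3, $\mathbf v_i=\mathbf 0$ for $i\ne r$. Thus $\tilde Y_s\in\mathbf m_r\otimes E_r\subset\mathcal T_r$. As $L_s+L_r\le D$, we also get $\tilde Z_s\subset Z_r$.
2. No $h_r$ lies outside $F$. Then $\tilde f_s=\sum_{r\in I}\alpha_rf_r$ with all $\alpha_r\ne0$. By Lemma 4(b), $\tilde Z_s=\bigcup_{r\in I}Z_r$.

Consider a term of the second type and let $r\in I$. No other term has a nonzero component in $\mathcal T_r$, since it would share a pole with $\tilde f_s$. Comparing components in $\bigoplus_r\mathcal T_r$ gives $\alpha_r\tilde{\mathbf m}_s\otimes f_r=Y_r$. As $\mathbf M$ has no proportional columns, $|I|=1$.

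So every $\tilde Y_s$ lies in a single $\mathcal T_r$. There are $R$ such terms, and their sum has the nonzero component $Y_r$ in each $\mathcal T_r$. They are therefore a permutation of the $Y_r$.

*Case 2: $L_1=1$.* Omit the index $l$ and let $\tilde q=\prod_r\tilde q_r$. Then

$$0=\tilde q\cdot Y=\sum_rc_r\tilde q(p_r)\,\mathbf m_r\otimes\delta_{p_r}\quad\text{in }V\otimes\mathcal P_\Delta^*.$$

The matrices $\mathbf m_r\otimes\delta_{p_r}$ are independent by Lemma 1(a). So both decompositions have the same poles. Since $D\ge R$, they have the same terms.

*Case 3: $L_1>L_2=1$, $\Delta=a_1$ and $\kappa\ge1$.* Here $R-1<(K-1)(2L_1-1)$. Omit the index $l$ for $r\ge2$, and put $q=\prod_{r\ge2}q_r$ and $\tilde q=\prod_{r\ge2}\tilde q_r$. With $I=\{r\ge2:\tilde q(p_r)\ne0\}$, the matrix

$$\tilde q\cdot Y=\mathbf m_1\otimes(\tilde q\cdot f_1)+\sum_{r\in I}c_r\tilde q(p_r)\,\mathbf m_r\otimes\delta_{p_r}\ \in V\otimes\mathcal P_{2L_1}^*\tag{12}$$

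has rank at most one.

Suppose that $i=|I|\ge1$. Write $\tilde q=u\prod_{r\ge2,\,r\notin I}q_r$ with $u\in\mathcal P_{i+1}$, and let $j$ be the dimension of the span of the right-hand factors in (12). If $j=i+1$, the rank is at least two. So either $j=2L_1$ or $j=i<2L_1$.

For fixed sources and fixed $u$, the rank condition has codimension $(K-1)(j-1)$ in $\mathbf M$. We show that $u$, up to scale, depends on fewer parameters, which rules out generic $\mathbf M$.

- If $j=2L_1$, this follows from $i\le R-1<(K-1)(2L_1-1)$.
- If $j=i<2L_1$, then $\tilde q\cdot f_1$ lies in the span of the $\delta_{p_r}$, $r\in I$. This means that $(q\cdot f_1)(u\phi)=0$ for all $\phi\in\mathcal P_{2L_1-i}$. This Hankel system has full rank, because $q\cdot f_1$ is generic in $\mathcal P_{2L_1}^*$. It leaves at most $2i-2L_1$ parameters for $u$. That is less than $(K-1)(i-1)$: for $K\ge3$ because $L_1\ge2$, and for $K=2$ because $i\le R-1<2L_1-1$.

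Hence $I=\emptyset$ and $\tilde q=q$. It follows that $\mathbf m_1\otimes(q\cdot f_1)=\tilde{\mathbf m}_1\otimes(q\cdot\tilde f_1)$. Independence of $2L_1$ evaluations on $\mathcal P_{2L_1}$ gives $\tilde Y_1=Y_1$. The remaining terms agree because they have the same poles. □

*Proof of necessity.* Let $\Delta<\Delta^*$. For $K\ge R$, the number $\Delta^*$ does not depend on $K$. Restricting to the column space of $\mathbf M$, we may thus assume $K\le R$.

It suffices to find a second decomposition of the form (2) whose mixing matrix has rank $K$. The two mixtures then differ on the samples by a constant vector, which can be absorbed in the sources. When Lemma 2 applies, every decomposition of a generic $Y$ is of this form. There are four cases.

*Case 1: $\kappa<0$ or $\Delta<a_1$.* If $\kappa<0$, then $\dim\mathcal T\le KD<P$. Otherwise $1\le\Delta<a_1$, and reduction modulo $V\otimes F$ gives

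$$\dim\mathcal T\le KR+\Delta+\sum_{r\ge2}a_r<P.$$

The parameter space has dimension $P+R$, so the fiber of $\Phi$ through a generic $\theta$ has dimension greater than $R$. Scalings account for only $R$ dimensions. There are thus infinitely many other decompositions near $\theta$.

*Case 2: $\Delta=a_1$ and $L_2\ge2$.* The space $U\subset\mathcal P_D$ annihilated by $f_2,\dots,f_R$ has dimension $2L_1$. Specialize to $f_2=\delta_z+\delta_{z'}$ and $f_r=\delta_{z_r}$ for $r\ge3$, with distinct points.

After division by $\prod_{r\ge3}(t-z_r)$, the space $U$ becomes a hyperplane of $\mathcal P_{2L_1+1}$, defined by a combination of two evaluations with nonzero coefficients. A complete hyperplane is defined by a single evaluation, possibly at infinity. Since three evaluations are independent, $U$ is not complete. The same then holds for generic $f_2,\dots,f_R$.

By Corollary 1, there is an $\tilde f_1\ne f_1$ with $L_1$ poles that agrees with $f_1$ on $U$. Thus $\tilde f_1=f_1+\sum_{r\ge2}\alpha_rf_r$ with $\alpha\ne0$, and

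$$Y=\mathbf m_1\otimes\tilde f_1+\sum_{r\ge2}(\mathbf m_r-\alpha_r\mathbf m_1)\otimes f_r$$

is a second decomposition.

*Case 3: $\Delta>a_1$, $\kappa=0$ and $L_1\ge2$.* Put $\ell=L_1-1$. Let $\Phi'$ be the map (2) for the smaller model in which source 1 has a single pole. By Lemma 2, its tangent space $\mathcal T'$ at a generic parameter $\eta$ has codimension $2\ell$. We claim that

$$U=\{g(\mathbf m_1):g\in\mathcal T'^\perp\}$$

has dimension $2\ell$ and is not complete. It suffices to check this at $\epsilon=0$, after division by $\Pi$.

Let $\mathcal G_0$ be the space $\mathcal G$ with orders $(0,a_2,\dots,a_R)$. By Lemma 1(a), it has dimension $a_1=2\ell+1$. The map $g\mapsto g(\mathbf m_1)$ is injective on $\mathcal G_0$, since the orders $(a_1,\dots,a_R)$ admit only $g=0$. Call its image $U_0$. Then $U$ is the subspace of $U_0$ vanishing at the generic point $z_1$, so $\dim U=2\ell$.

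Evaluation at $t_0\in\mathbb P^1$ maps $\mathcal G_0$ to $V^*$, where at infinity we take the coefficient of $t^{\Delta-1}$. Its kernel is isomorphic to a space $\mathcal G$ with $\Delta-1$ in place of $\Delta$, and with $a_r$ lowered by one if $t_0=z_r$ for some $r\ge2$. By Lemma 1(a), evaluation has rank $\min(K,a_1)\ge2$ away from $z_2,\dots,z_R$, and rank at least one at these points. The vectors $\mathbf m_1$ for which $U_0$ has a common zero on $\mathbb P^1$ therefore form a set of dimension at most $K-1$.

So for generic $\mathbf m_1$, the space $U_0$ defines a map $\mathbb P^1\to\mathbb P^{2\ell}$ of degree $\Delta-1$. The space $U$ defines its composition with the projection from a generic point of the image. If $U$ were complete, both maps would be birational onto their images, and the projection would lower the degree by exactly one. Then $\Delta-2=2\ell-1$, contrary to $\Delta>a_1$. This proves the claim.

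Restrict $\Phi'$ to a linear slice through $\eta$ on which $d\Phi'$ is an isomorphism onto $\mathcal T'$. For $\xi$ tangent to this slice, define

$$\Psi_\sigma(\xi,\beta,p)=\frac{\Phi'(\eta+\sigma\xi)-\Phi'(\eta)}{\sigma}+\mathbf m_1(\eta+\sigma\xi)\otimes\sum_{l=1}^{\ell}\beta_l\delta_{p_l}.$$

This is a map between spaces of dimension $KD$, and it extends holomorphically to $\sigma=0$. Modulo $\mathcal T'$, the value of $\Psi_0$ is the functional $\sum_l\beta_l\delta_{p_l}$ on $U$. By Corollary 1, a generic value of $\Psi_0$ has two preimages with different sets $\{p_l\}$, both disjoint from the poles of $\eta$.

A generic value is regular. By the implicit function theorem, both preimages persist for nearby values and small $\sigma\ne0$. Now $\Phi'(\eta)+\sigma\Psi_\sigma$ has the form (2) with the original degrees. Hence a nonempty Euclidean-open set of matrices $Y$ has two decompositions with different pole sets, and so does a generic $Y$.

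*Case 4: $\Delta=a_1$, $\kappa=0$ and $L_1>L_2=1$.* By Lemma 2, $Y$ is generic in $V\otimes W$. The cone $\Sigma$ of matrices of rank at most one in $V\otimes\mathcal P_{2L_1}^*$ has degree at least two and codimension $(K-1)(2L_1-1)=R-1$.

For each nonzero $q\in\mathcal P_R$, the map $Y\mapsto q\cdot Y$ is onto. Hence

$$\mathcal I=\{([q],Y):q\cdot Y\in\Sigma\}$$

is irreducible of dimension $KD$. Moreover, $q\mapsto q\cdot Y$ is injective for generic $Y$, because $2KL_1>R-1$. Its image is a $\mathbb P^{R-1}$, which must meet $\mathbb P\Sigma$. So $\mathcal I$ dominates $V\otimes W$. By generic smoothness, the intersection consists of $\deg\Sigma\ge2$ distinct points, each giving a generic point of $\mathcal I$.

At such a point, $q$ has $R-1$ simple roots, and $q\cdot Y=\mathbf m\otimes\sum_{l=1}^{L_1}c_l\delta_{p_l}$ with $q(p_l)\ne0$. The matrix

$$Y-\mathbf m\otimes\sum_l\frac{c_l}{q(p_l)}\delta_{p_l}$$

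is annihilated by $q$. It is therefore a sum of $R-1$ terms of degree one, with poles at the roots of $q$. As $L_1\ge2$, different $[q]$ give different decompositions. □

Real parameters are Zariski dense. The uniqueness statement of Theorem 4 therefore also holds for almost all real mixing matrices and sources with real coefficients. The converse is stated over $\mathbb C$, since a second factorization of real data need not be real.

## V. Comparison and Connection With Hankel-Based Separation

Table I compares the bounds for sources of equal degree $L$ and a mixing matrix of maximal Kruskal rank. The first row has the dimensions of the underdetermined experiment in [2]. For $K\ge R$ and $L\ge2$, Theorem 4 gives $R+2L+1$, so the bound of [4] is optimal in that range.

**Table I. Number of samples in the uniqueness conditions**

| $K$ | $R$ | $L$ | Löwner, $2n$ [2] | Theorem 3 | Generic [4] | Theorem 4 |
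|---|---|---|---|---|---|---|
| 2 | 3 | 2 | 12 | 11 | not applicable | 9 |
| 3 | 3 | 20 | 120 | 81 | 44 | 44 |
| 4 | 6 | 10 | 120 | 91 | not applicable | 36 |
| 8 | 12 | 20 | 480 | 341 | not applicable | 72 |

In the monomial basis, (2) reads $f_r(t^i)=\sum_lc_{r,l}p_{r,l}^i$ for $0\le i<D$. This is the model of [3] with simple poles. The proof of Theorem 4 thus also shows that a generic complex mixture of sums of $L_r$ exponentials is unique, up to permutation and scaling, exactly when at least $R+\Delta^*$ consecutive samples are given.

## VI. Conclusion

We have determined the minimal number of samples for the blind separation of generic complex rational sources, for all degrees and all $K,R\ge2$. The threshold does not depend on the sampling points and includes the underdetermined case. For sources without common poles, we have also found the optimal deterministic bound under the assumptions of [2], together with a refinement by Kruskal rank. These results concern uniqueness for exact data. Efficient computation and sensitivity to noise near the generic threshold are not addressed.
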